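# The Momentum Limit of Factorized Hamiltonian Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorized optimizers save memory by keeping momentum only for a projection of the gradient, such as its row and column means. With linear updates, they have a decreasing Hamiltonian for every momentum coefficient $\beta<1$. We determine how much of this guarantee survives when the update is a steepest descent direction in a norm, as in sign descent and Muon. We assume exact gradients, a fixed projection and no weight decay.

For every norm and projection, a Hamiltonian of the form "loss plus kinetic energy" exists if and only if $\beta\le\beta_*$, where $\beta_*$ is explicit. Below $\beta_*$, the flow drives the gradient to zero on every smooth objective that is bounded below. Above $\beta_*$, for nonexpansive projections, we construct smooth strongly convex objectives with finitely many layers on which the flow enters a cycle from zero momentum. We also construct cycles for the discrete algorithms. The threshold is $n/(3n-2)\approx1/3$ for factorized sign momentum on $n\times n$ layers. It is $4/5$ for Muon-type updates with one-sided low-rank momentum, whatever the rank.

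## 1. INTRODUCTION

Optimizer states take up much of the memory used in training large networks. One way to shrink them is to replace adaptive scaling by a stateless normalization, such as the sign in Lion (Chen et al., 2023a) or orthogonalization in Muon (Jordan et al., 2024). Another is to compress the momentum.

Nguyen et al. (2025) combine the two. They store only the row and column means of the momentum, add a corrected current gradient, and pass the result through the gradient of a convex function $\phi$. For quadratic $\phi$, they prove that a Hamiltonian decreases for all $\beta\in(0,1)$. Their algorithms signFSGD and LionFactor, however, use the $\ell_1$ norm with coefficient $0.9$, which that proof does not cover. They also suggest higher ranks and better subspaces as improvements.

In this work, we find exactly how far the guarantee extends when $\phi$ is a norm. All results assume exact gradients, fixed projections and no weight decay. Our contributions are as follows:

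- For every norm and projection, we give a formula for the threshold $\beta_*$ up to which a Hamiltonian exists (Theorem 1).
- For nonexpansive projections, we show that convergence itself fails above $\beta_*$, even on smooth strongly convex objectives, given sufficiently many layers (Theorem 2). In discrete time, with step size $\eta$ and small averaging rate $\gamma$, the worst-case error floor jumps from $O(\eta)$ to order $\eta/\gamma$.
- We compute the thresholds for sign, normalized and orthogonalized updates, and apply the results to signFSGD and LionFactor (Proposition 1 and Corollary 1).
- For sign updates, we show that row means have the best threshold among projections of the same rank with constant diagonal. Any projection that admits a Hamiltonian for some $\beta>1/2$ is close to a selection of individual coordinates (Proposition 2).

**Organization.** Section 2 reviews related work and Section 3 defines the optimizers. Section 4 states the main theorems, Section 5 applies them, and Section 6 discusses their limits. Proofs are in the Supplementary Materials.

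**Notations.** Parameters lie in a finite-dimensional Euclidean space with norm $\|\cdot\|$. We write $\phi$ for another norm and $\phi^*$ for its dual. Thus $\xi\in\partial\phi(X)$ means $\phi^*(\xi)\le1$ and $\langle\xi,X\rangle=\phi(X)$. A projection is a linear map with $P^2=P$. Its operator norm for $\phi$ is $\|P\|_\phi$, and it is *nonexpansive* if $\|P\|_\phi\le1$. An objective is *smooth* if $\phi(\nabla f(W)-\nabla f(W'))\le L_\phi\,\phi^*(W-W')$ for some $L_\phi$. The class $\mathcal F_{\mu,L}$ consists of the $\mu$-strongly convex functions with $L$-Lipschitz gradient, both in the Euclidean norm.

## 2. RELATED WORKS

Hamiltonian descent was developed by Maddison et al. (2018). Chen et al. (2023b) give a Hamiltonian for Lion with full momentum and a general convex $\phi$. Our kinetic energy $\beta\phi(U)$ is theirs, applied to the compressed state. Nguyen et al. (2025) treat compressed momentum with quadratic $\phi$. Neither analysis restricts $\beta$ within $(0,1)$. The threshold appears when compression and normalization are combined.

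Other methods also pair subspace momentum with the remaining gradient. FRUGAL (Zmushko et al., 2025) applies separate optimizers to the two parts, and is analyzed for linear updates and coordinate projections. Yang et al. (2026) study residual corrections for momentum SGD and Muon. Our results concern the design in which the two parts are added before normalization.

Parshakova et al. (2026) show that Muon can fail on convex Lipschitz functions. Our objectives are smooth, and on them the full-momentum flow converges. For the heavy ball method, cycles on smooth strongly convex functions were found by Lessard et al. (2016) and Goujaud et al. (2023). From the latter we borrow the use of cyclically shifted copies together with the interpolation theorem of Taylor et al. (2017). Heavy ball cycles need a finite step size, whereas ours persist in continuous time.

## 3. BACKGROUND

### 3.1 Factorized Momentum

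Fix a norm $\phi$, a projection $P$ and $\beta\in(0,1)$. The state $U$ lies in the range of $P$. With
$$G_t=\nabla f(W_t),\qquad X_t=G_t+\beta(U_t-PG_t),\qquad \xi_t\in\partial\phi(X_t),$$
we study the iteration
$$W_{t+1}=W_t-\eta\xi_t,\qquad U_{t+1}=U_t+\gamma(PG_t-U_t),\qquad U_0=0,\tag{1}$$
and its limit as $\eta=\gamma\to0$, the flow
$$\dot W=-\xi,\qquad \dot U=PG-U.\tag{2}$$
Solutions of (2) are absolutely continuous and satisfy it almost everywhere. The *error floor* of (1) is $\limsup_{T}\frac1T\sum_{t<T}\phi(G_t)$.

The $\ell_1$ norm gives sign updates, and the nuclear norm gives exactly orthogonalized updates. A model with $N$ *layers* has parameters $(W^1,\dots,W^N)$ and applies the rule to each layer. This is again (1), with $\phi$ summed over the layers.

The rules of Nguyen et al. (2025) keep two copies of $(X,U,\xi)$, for the projections $G\mapsto G\mathbf 1_n\mathbf 1_n^\top/n$ and $G\mapsto\mathbf 1_m\mathbf 1_m^\top G/m$, and add the two directions. With the $\ell_1$ norm, this gives three optimizers:

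- The **factorized sign flow** is their first-moment ODE with damping $\alpha=1$, the value that matches the moving averages in their algorithms.
- **LionFactor** has $\beta=\beta_1$ and $\gamma=1-\beta_2$.
- **signFSGD** with momentum parameter $1-\gamma$ has $\beta=(1-\gamma)^2$.

Put $\theta=\beta/(1-\beta)$. Solving for the gradient in the definition of $X$ gives
$$G=X+\theta(PX-U),\qquad PG-U=\frac{PX-U}{1-\beta}.\tag{3}$$

### 3.2 Hamiltonians

We say that (2) *has a Hamiltonian* if there is a continuous function $R$ such that $f(W)+R(U)$ is nonincreasing along every solution, for every smooth $f$ that is bounded below.

The quadratic kinetic energy used for linear updates does not work for the sign. Take $\beta=0.9$, zero momentum, and the $3\times3$ circulant gradient with first row $(2,2,3)$. Both sign matrices have first row $(-1,-1,1)$, so the factorized sign flow has $\dot f=6$. A quadratic kinetic energy has derivative zero at that instant. The question is whether another choice of $R$ can succeed.

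## 4. THE MOMENTUM THRESHOLD

### 4.1 Existence of a Hamiltonian

The answer depends on how poorly the steepest direction for $X$ can serve its projection $PX$. Define
$$\delta=\max_{\phi(X)=1,\ \xi\in\partial\phi(X)}\big[\phi(PX)-\langle\xi,PX\rangle\big],\qquad \beta_*=\frac1{1+\delta}.\tag{4}$$
Then $\delta\ge0$, and $\beta\le\beta_*$ is equivalent to $\theta\delta\le1$. The bracket is additive over layers, so $\beta_*$ does not depend on their number.

**Theorem 1.** *The flow (2) has a Hamiltonian if and only if $\beta\le\beta_*$, in which case $f(W)+\beta\phi(U)$ is one. If $\beta<\beta_*$ and $f$ is smooth and bounded below, then:*

*(a) Every solution of (2) satisfies $\nabla f(W_t)\to0$.*

*(b) For $0<\gamma\le1-\beta$, iteration (1) satisfies*
$$\frac1T\sum_{t<T}\phi(G_t)\le\frac{1+2\theta\|P\|_\phi}{1-\theta\delta}\left(\frac{f(W_0)-\inf f}{\eta T}+\frac{L_\phi\eta}2\right).$$

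The proof is in Appendix A.1. Necessity follows from an energy balance in the spirit of Willems (1972). A short pulse in direction $X$ charges the state to $PX$ and lowers the loss by $(1-\beta)\phi(X)+\beta\langle\xi,PX\rangle$. As the state decays, it can raise the loss by $\beta\phi(PX)$. Above $\beta_*$, the second amount can exceed the first.

### 4.2 Cycles Above the Threshold

The absence of a Hamiltonian leaves open that another argument proves convergence, perhaps using convexity or the initialization $U_0=0$. The next theorem excludes this.

**Theorem 2.** *Let $P$ be nonexpansive and $\beta_*<\beta<1$. There are constants $N$, $0<\mu<L$ and $c,\gamma_0>0$, depending only on $\phi,P,\beta$, such that the following hold for models with $N$ layers.*

*(a) For all $0<\gamma\le\gamma_0$ and $\eta>0$, there are $f\in\mathcal F_{\mu,L}$ and $W_0$ for which iteration (1) is eventually periodic, with*
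$$\phi(\nabla f(W_t))\ge c\,\eta/\gamma$$
*at every point of the cycle. The subgradient $\xi_t$ is unique at every step.*

*(b) For some $f\in\mathcal F_{\mu,L}$, the flow (2) has an eventually periodic solution with $U_0=0$ and with $\phi(\nabla f(W_t))\ge c$ along the cycle.*

The proof is in Appendix B. We make three remarks.

1) The order $\eta/\gamma$ is sharp. For every $\beta$ and $0<\gamma\le1$, the error floor on a smooth objective that is bounded below is at most $L_\phi\eta(\frac12+2\|P\|_\phi/\gamma)$ (Appendix A.2). Below the threshold, Theorem 1(b) removes the dependence on $\gamma$.

2) Solutions of (2) need not be unique, and (b) concerns one of them. Part (a) holds for every tie-breaking convention, including $\operatorname{sign}(0)=0$.

3) In the construction, the layers receive pulses in turn. Each pulse is shaped so that the layers together trace a curve along which the loss can be strongly convex.

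## 5. CONSEQUENCES FOR FACTORIZED OPTIMIZERS

The proofs for this section are in Appendix C.

### 5.1 Sign, Normalized and Orthogonalized Updates

**Proposition 1.** *For the $\ell_1$ norm and any projection matrix $P$,*
$$\delta=2\max_j\Big(\sum_{i\ne j}|P_{ij}|+\max(0,-P_{jj})\Big).\tag{5}$$
*The following projections are nonexpansive and have the stated thresholds.*

| Update | Norm | Projection | $\beta_*$ |
|---|---|---|---|
| Sign | $\ell_1$ | Means of rows of length $n$ | $n/(3n-2)$ |
| Normalized | Euclidean | Any orthogonal $P\ne0,I$ | $4/5$ |
| Orthogonalized | Nuclear | $X\mapsto X\Pi$, for an orthogonal projection $\Pi\ne0,I$ | $4/5$ |

Raising the rank of $\Pi$ therefore leaves the threshold at $4/5$ until the full momentum is stored.

**Corollary 1.** *Consider layers of shape $m\times n$, with $m\le n$ and $g=\gcd(m,n)\ge2$.*

*(a) Let $\beta<n/(3n-2)$, and let $f$ be smooth and bounded below. Then the factorized sign flow drives $\nabla f$ to zero. LionFactor with $\beta_1=\beta\le\beta_2<1$ has error floor $O(L_\phi\eta)$, uniformly in $\beta_2$.*

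*(b) If $g/(3g-2)<\beta<1$, the conclusions of Theorem 2 hold for LionFactor and the factorized sign flow.*

*(c) The conclusion of Theorem 2(a) holds for signFSGD with momentum parameter $1-\gamma$, with constants independent of $\gamma$ and $\eta$.*

For square layers, the thresholds in (a) and (b) coincide. The default coefficient $0.9$ always falls under (b). To compare with (c), the same rule with full momentum has error floor $O(L_\phi\eta/\sqrt\gamma)$ (Appendix A.2).

### 5.2 Other Subspaces

**Proposition 2.** *Let $\phi$ be the $\ell_1$ norm on $\mathbb R^d$, and let $P$ be a projection of rank $k\ge1$.*

*(a) If $P$ has constant diagonal, then $\beta_*\le1/(3-2k/d)$. Row means attain this bound.*

*(b) If (2) has a Hamiltonian for some $\beta>1/2$, then $\|P-Q\|_\phi\le(1-\beta)/\beta$ for a diagonal projection $Q$ onto exactly $k$ coordinates.*

Thus a sign update with a Hamiltonian and a large momentum coefficient must devote its $k$ stored numbers to essentially $k$ parameters.

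## 6. CONCLUSION

When projected momentum is placed inside a normalization, the momentum coefficient has an exact limit, given by (4). For nonexpansive projections, the same limit separates convergence from cycling, even on smooth strongly convex objectives.

These are worst-case results. The number of layers and the condition number in Theorem 2 are not explicit. For fixed $\gamma$, the error floor still vanishes as $\eta\to0$. We have not settled convergence at $\beta=\beta_*$, or whether the threshold is unchanged for quadratic objectives or a single layer. Adaptively chosen subspaces and the second-moment scaling of H-Fac are outside our model.

# Supplementary Materials

## A. HAMILTONIAN AND ERROR FLOOR ANALYSES

### A.1 Proof of Theorem 1

**Sufficiency.** By (3), (4) and $\langle U,\xi\rangle\le\phi(U)$,
$$\langle G,\xi\rangle\ge(1-\theta\delta)\phi(X)+\theta\big(\phi(PX)-\phi(U)\big).\tag{6}$$
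Along the flow, (3) and convexity give
$$(1-\beta)\tfrac d{dt}\phi(U)\le\phi(PX)-\phi(U).$$
Since $\dot f=-\langle G,\xi\rangle$, we obtain $\frac d{dt}[f+\beta\phi(U)]\le-(1-\theta\delta)\phi(X)$.

If $\theta\delta<1$, then $\phi(X)$ is integrable on $[0,\infty)$. So is $\phi(U)$, by the last display, and so is $\phi(G)$, by (3). As $G_t$ is Lipschitz in $t$, it tends to zero. This proves (a).

For (b), put $\varepsilon=\gamma/(1-\beta)\le1$. By (3),
$$U_{t+1}=(1-\varepsilon)U_t+\varepsilon PX_t.\tag{7}$$
Taking norms and summing gives $\sum_{t<T}\phi(U_t)\le\sum_{t<T}\phi(PX_t)$. Smoothness and (6) then yield
$$(1-\theta\delta)\sum_{t<T}\phi(X_t)\le\sum_{t<T}\langle G_t,\xi_t\rangle\le\frac{f(W_0)-\inf f}\eta+\frac{L_\phi\eta T}2.\tag{8}$$
Finally, (3) gives $\sum_{t<T}\phi(G_t)\le(1+2\theta\|P\|_\phi)\sum_{t<T}\phi(X_t)$.

**Necessity.** Fix $X$, a nonzero $\xi\in\partial\phi(X)$ and an initial state. On a finite interval $[0,h]$, let $(1-\beta)\dot U=PX-U$, let $W_t=-t\xi$, and define $G_t$ by (3).

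This trajectory solves (2) for some objective. Indeed, with $s=-\langle W,\xi\rangle/\|\xi\|^2$, the function
$$f(W)=-\int_0^s\langle G_t,\xi\rangle\,dt+\langle G_s,W+s\xi\rangle$$
has gradient $G_t$ at $W_t$. A cutoff away from the segment makes it smooth and bounded below. Any Hamiltonian therefore satisfies
$$R(U_h)-R(U_0)\le\int_0^h\langle G_t,\xi\rangle\,dt.$$

Take $X_0$ with $Y=PX_0\ne0$, and $\xi_0\in\partial\phi(X_0)$. First use $X=(1-\beta)X_0/h$, $\xi=\xi_0$ and $U_0=0$. As $h\to0$, the state stays bounded and $U_h\to Y$, so
$$R(Y)-R(0)\le(1-\beta)\phi(X_0)+\beta\langle\xi_0,Y\rangle.$$
Next use $X=0$, $\xi\in\partial\phi(Y)$ and $U_0=Y$. Letting $h\to\infty$ gives $R(0)-R(Y)\le-\beta\phi(Y)$. Adding the two inequalities gives $\theta(\phi(Y)-\langle\xi_0,Y\rangle)\le\phi(X_0)$. Hence $\theta\delta\le1$. ∎

### A.2 Two Bounds on the Error Floor

Let $e_t=PG_t-U_t$. Then $e_{t+1}=(1-\gamma)e_t+P(G_{t+1}-G_t)$, so $\limsup\phi(e_t)\le\|P\|_\phi L_\phi\eta/\gamma$. Since $X_t=G_t-\beta e_t$, we have $\langle G_t,\xi_t\rangle\ge\phi(G_t)-2\phi(e_t)$. The right inequality in (8), which uses only smoothness, now gives the bound in Remark 1.

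For $P=I$ and $\gamma\le1-\beta$, we have $\delta=0$. By (8), the long-run average of $\phi(U_t)$ is at most $L_\phi\eta/2$. Average the identity $G_t=U_t+(U_{t+1}-U_t)/\gamma$ over $k$ consecutive steps, during which $G$ changes by at most $kL_\phi\eta$. This bounds the floor by $L_\phi\eta(k+\frac12+\frac1{\gamma k})$. Taking $k=\lceil\gamma^{-1/2}\rceil$ gives $O(L_\phi\eta/\sqrt\gamma)$.

## B. CONSTRUCTION OF THE CYCLES

Throughout this appendix, $P$ is nonexpansive. We first design signals for one layer, and then find an objective that generates them.

### B.1 Profiles

A *limiting gradient* at $X$ is a limit of gradients $\nabla\phi(X')$ with $X'\to X$. The norm is differentiable almost everywhere, and $\partial\phi(X)$ is the convex hull of the compact set of limiting gradients (Rockafellar, 1970, Theorems 25.5 and 25.6). By homogeneity, a limiting gradient at $X$ is also one at $aX$ for every $a\ge0$.

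Fix $Y$ in the range of $P$ with $\phi(Y)=1$, and a nonzero $Z\in\ker P$. For $r\ge0$, define
$$\psi(r)=\phi(Y+rZ),\qquad p(r)=\psi'(r+),\qquad b(r)=\psi(r)-rp(r).$$
Nonexpansiveness gives $\psi\ge\psi(0)=1$. Thus $p$ is nonnegative, nondecreasing and right-continuous. Also $b(0)=1$, and $db=-r\,dp$ as measures.

Choose a limiting gradient $\zeta(r)$ at $Y+rZ$ that maximizes $\langle\cdot,Z\rangle$. Then
$$\langle\zeta(r),Z\rangle=p(r),\qquad\langle\zeta(r),Y\rangle=b(r).$$

A *profile* consists of two functions on a half-open interval of length $T$. The first, $r(t)\ge0$, is bounded and piecewise monotone. The second, the amplitude $a(t)\ge0$, has compact support in the interior, and both $a$ and $ar$ are $C^\infty$. Set
$$X(t)=a(t)\big(Y+r(t)Z\big),\qquad\xi(t)=\zeta(r(t)).$$
Extend both *antiperiodically*, so that they change sign under $t\mapsto t+T$. Then $\xi(t)$ is always a limiting gradient at $X(t)$.

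For $\bar\beta\in(0,1]$, let $S$ be an exponential random variable with mean $1-\bar\beta$, with $S=0$ if $\bar\beta=1$. Define
$$G(t)=X(t)+\bar\beta\,\mathbb E\big[P\dot X(t-S)\big],\qquad C(\tau)=\int_0^T\langle G(t),\xi(t+\tau)\rangle\,dt.\tag{9}$$
For $\bar\beta=\beta<1$, integration by parts shows that $G$ satisfies (3) with $U(t)=\mathbb E[PX(t-S)]$. The function $C$ is $C^\infty$, antiperiodic, and linear in $a$.

A *cycling pair for $\bar\beta$* consists of two amplitudes $a^\pm$, with the same $r$ and $T$, such that $C^-(0)<0<C^+(0)$ and the convex combination with $C(0)=0$ satisfies
$$\int_0^\tau C(s)\,ds\ge c\tau^2\qquad(|\tau|\le T)\tag{10}$$
for some $c>0$.

**Lemma 1.** *If $\beta_*<\beta<1$, there is a cycling pair for $\beta$.*

*Proof.* Since $\theta\delta>1$, there are $X_0$ and $\xi_0\in\partial\phi(X_0)$ such that $Y=PX_0$ has norm $\phi(Y)=1$ and $\phi(X_0)+\theta\langle\xi_0,Y\rangle<\theta$. Put $Z=X_0-Y$, which is nonzero, and $\sigma=\psi+\theta b$.

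**Choice of directions.** We have $\langle\xi_0,Z\rangle\le p(1)$, so $b(1)\le\langle\xi_0,Y\rangle$. Hence $\sigma(1)<\theta<\sigma(0)$.

Take a finite increasing chain of positive continuity points of $p$, starting near $0$ and ending just above $1$, with consecutive ratios at most $1+\theta$. By right-continuity of $\sigma$, some consecutive pair satisfies
$$0<r_0<r_1\le(1+\theta)r_0,\qquad\sigma(r_0)\ge\theta>\sigma(r_1).$$
The function $p$ is not constant on $(r_0,r_1)$, since otherwise $\sigma$ would be nondecreasing on $[r_0,r_1]$. Choose $T$ so large that $\ell=\theta\tanh(T/2)$ satisfies $\sigma(r_1)<\ell<\sigma(r_0)$.

Define
$$J(r,r')=\langle(1+\theta)Y+rZ,\zeta(r')\rangle=(1+\theta)b(r')+rp(r').$$
Then $J(r,r)=\sigma(r)$, and $J$ is nondecreasing in $r$. On $[r_0,r_1]^2$ it is nonincreasing in $r'$, because its differential in $r'$ is $(r-(1+\theta)r')\,dp(r')$.

**The pulse.** Let $\rho:[-3,3]\to[r_0,r_1]$ equal $r_1$ on $[-3,-1]$, equal $r_0$ on $[1,3]$, and be affine in between. For small $h$, use the interval $[-3h,T-3h)$. Set $r(t)=\rho(t/h)$ for $|t|\le3h$, and $r(t)=0$ on the rest of the interval.

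Let $a(t)=h^{-1}A(t/h)$, where $A\in C^\infty$ is positive on $(-1,1)$, vanishes elsewhere and has integral one. By concentrating $A$ near $-1$ or $1$, choose $A^\pm$ with
$$\int A^-\sigma(\rho)<\ell<\int A^+\sigma(\rho).$$

Rescaling time does not affect the cycling property, so we may take $G=X+\theta(PX-U)$ with $U(t)=\int_0^\infty e^{-s}PX(t-s)\,ds$. Then
$$C(\tau)=\int_{-h}^h a(t)\Big[\big\langle(1+\theta)Y+r(t)Z,\ \xi(t+\tau)\big\rangle-\theta q(t+\tau)\Big]dt,\tag{11}$$
where $q(t)=\int_0^\infty e^{-s}\langle Y,\xi(t+s)\rangle\,ds$.

We have $|q|\le1$, and $q$ is $2$-Lipschitz. As $h\to0$, the function $\langle Y,\xi\rangle$ tends to a square wave, so $\theta q\to\ell$ uniformly on $[-3h,3h]$. In particular, $C^-(0)<0<C^+(0)$ for small $h$.

**Short lags.** For $|v|\le2$, let
$$I(v)=\int A(x)\,J\big(\rho(x),\rho(x+v)\big)\,dx.$$
This function is continuously differentiable and nondecreasing. Using $db=-r\,dp$, we find
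$$I'(0)=-\theta\int A\rho\,d(p\circ\rho)>0.$$
Hence $(I(v)-I(0))/v\ge c_1>0$ for $0<|v|\le2$, for both $A^\pm$. By (11), for small $h$,
$$\frac{C(\tau)-C(0)}\tau\ge\frac{c_1}h-2\theta\ge1\qquad(0<|\tau|\le2h).\tag{12}$$

**Other lags.** Let $2h\le\tau\le T-2h$, so that $t'=t+\tau\in[h,T-h]$. For small $h$, the bracket in (11) is positive in each of three cases:

- For $t'\le3h$, it equals $J(r(t),r_0)-\theta q(t')\ge\sigma(r_0)-\ell-o(1)$.
- For $3h<t'<T-3h$, it equals $1+\theta+r(t)p(0)-\theta q(t')\ge1$.
- For $t'\ge T-3h$, it equals $\theta q(t'-T)-J(r(t),r_1)\ge\ell-\sigma(r_1)-o(1)$.

So $C>0$ on $[2h,T-2h]$. This property and (12) pass to convex combinations. For the combination with $C(0)=0$, antiperiodicity then gives $C>0$ on $(0,T)$ and $C<0$ on $(-T,0)$. Together with (12), this proves (10). ∎

The next lemma is needed only for signFSGD, where $\beta\to1$ as $\gamma\to0$.

**Lemma 2.** *For the $\ell_1$ norm on $\mathbb R^n$, $n\ge2$, and the mean projection, there is a cycling pair for $\bar\beta=1$.*

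*Proof.* Take $Y=\mathbf 1_n/n$, $Z=e_1-Y$ and $\kappa=(n-2)/n$. Then $b(r)=1$ for $r<1$ and $b(r)=-\kappa$ for $r\ge1$. Let $B(x)=b(x^2)$ on $[-8,8)$, extended antiperiodically.

Let $A\in C^\infty$ be an even probability density supported on $[-2,2]$, with $A'<0$ on $(0,2)$. Put $\Gamma(v)=\int A(x-v)B(x)\,dx$. For $|v|\le6$,
$$\Gamma(v)=-\kappa+(1+\kappa)\int_{-1}^1A(x-v)\,dx,$$
while $\Gamma(v)\le\kappa$ for $6\le|v|\le16$. Concentrate $A$ enough that $\Gamma(0)>\kappa$. Then $0$ is the unique maximizer on $[-16,16]$, and $\Gamma''(0)=2(1+\kappa)A'(1)<0$. Hence $\Gamma(0)-\Gamma(v)\ge cv^2$ on this interval.

On $[-8h,8h)$, take $r(t)=(t/h)^2$ and $a^\pm(t)=A(t/h\mp u)$, with $0<u<1$. Since $G=X+P\dot X$,
$$C^\pm(hv)=-\Gamma'(v\pm u)+O(h),$$
where the error is measured in $C^1$ as a function of $v$. Choose $u$ small and then $h$ small. Then $C^-(0)<0<C^+(0)$, and every convex combination of the functions $C^\pm(hv)$ is as close to $-\Gamma'$ in $C^1$ as we wish. The combination vanishing at $0$ thus satisfies $|C(hv)+\Gamma'(v)|\le c|v|$. Integrating gives (10). ∎

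### B.2 From Profiles to Objectives

Given finitely many triples $(W_i,G_i,F_i)$, write
$$D(i,l)=F_l-F_i-\langle G_i,W_l-W_i\rangle.$$
Theorem 4 of Taylor et al. (2017) states that some $f\in\mathcal F_{\mu,L}$ has $f(W_i)=F_i$ and $\nabla f(W_i)=G_i$ for all $i$ if and only if, for all $i,l$,
$$D(i,l)\ge\frac{\frac1L\|G_i-G_l\|^2+\mu\|W_i-W_l\|^2-\frac{2\mu}L\langle G_i-G_l,W_i-W_l\rangle}{2(1-\mu/L)}.$$
In particular, for $0<c_0\le1$, such a function exists with $\mu=c_0/2$ and $L=2/c_0$ whenever
$$D(i,l)\ge c_0\big(\|W_i-W_l\|^2+\|G_i-G_l\|^2\big)\quad\text{for all }i,l.\tag{13}$$

**Lemma 3.** *Suppose there is a cycling pair for $\bar\beta$. Let $\beta=\bar\beta$ if $\bar\beta<1$, and $\beta=(1-\gamma)^2$ if $\bar\beta=1$. Then the conclusion of Theorem 2(a) holds, with constants independent of $\gamma$ and $\eta$.*

*Proof.* Constants below are independent of $\gamma$, and $o(1)$ refers to $\gamma\to0$. Let $N_0$ be a large odd integer, fixed in Step 2. Let $M$ be an odd multiple of $N_0$ nearest to $T/\gamma$, and put $\Delta=T/M$. Then $\Delta/\gamma\to1$, and $\varepsilon=\gamma/(1-\beta)\in(0,1)$ for small $\gamma$. We first take $\eta=\Delta$.

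**Step 1: Sampling.** For a convex combination of the two amplitudes, set $X_i=X(i\Delta)$ and $\xi_i=\xi(i\Delta)$. Let $U_i$ be the antiperiodic solution of (7), and define $G_i$ by (3). Explicitly,
$$G_i=X(i\Delta)+\theta\int_0^\infty(1-\varepsilon)^{\lfloor s/\Delta\rfloor}P\dot X(i\Delta-s)\,ds.$$
The kernel has total mass $\theta\Delta/\varepsilon=\beta\Delta/\gamma\to\bar\beta$. After normalization, it converges weakly to the law of $S$. Therefore the piecewise linear interpolant of $G_i$ converges uniformly to $G$ in (9), and its derivative converges uniformly to $\dot G$.

The sum $\Delta\sum_{i=0}^{M-1}\langle\frac12(G_i+G_{i+1}),\xi_i\rangle$ is affine in the mixing weight and converges to the corresponding $C(0)$. Choose the weight that makes it zero. These weights converge to the one in (10), and from now on $G$ and $C$ refer to that limit.

**Step 2: Shifted layers.** In layer $j=0,\dots,N_0-1$, use these sequences with the index shifted by $jM/N_0$. Write $\mathbf G_i,\mathbf U_i,\boldsymbol\xi_i$ for the stacked vectors. Interpolate $\mathbf G$ linearly and hold $\boldsymbol\xi$ constant between grid points. Define
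$$\mathbf W(t)=-\int_0^t\boldsymbol\xi,\qquad F(t)=-\int_0^t\langle\mathbf G,\boldsymbol\xi\rangle.$$
Both have period $2T$: the first by antiperiodicity, the second by the choice of weight.

The functions $x\mapsto\langle\dot G(x-\tau),\xi(x)\rangle$ have period $T$. Their variation over a period is bounded uniformly in $\tau$, since $\dot G$ is $C^1$ with values in $\operatorname{span}(Y,Z)$ and $b,p$ are monotone. Summing over the layers gives a Riemann sum for one of these functions, with mesh $T/N_0$. Hence, uniformly in $t,t'$,
$$\frac T{N_0}\langle\dot{\mathbf G}(t),\boldsymbol\xi(t')\rangle=-C'(t'-t)+O(1/N_0)+o(1).$$
For grid times $t$ and $t+\tau$ with $|\tau|\le T$, it follows that
$$\begin{aligned}
D(t,t+\tau)&=-\int_0^\tau\!\!\int_0^s\langle\dot{\mathbf G}(t+v),\boldsymbol\xi(t+s)\rangle\,dv\,ds\\
&=\frac{N_0}T\left[\int_0^\tau C(s)\,ds+\big(O(1/N_0)+o(1)\big)\tau^2\right].
\end{aligned}$$
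Fix $N_0$ large. By (10), for small $\gamma$,
$$D(i,l)\ge c\operatorname{dist}(i,l)^2,\tag{14}$$
where $\operatorname{dist}$ is the distance on the cycle of $2M$ indices with edges of length $\Delta$.

**Step 3: Starting from zero momentum.** Attach to the cycle a path of new vertices $i=-M,\dots,-1$ leading into vertex $0$. We call it the *tail*, and extend $\operatorname{dist}$ to this graph.

Let $\chi\in C^\infty$ satisfy $\chi(-T)=0$ and $\chi=1$ on $[0,\infty)$, and write $\chi_i=\chi(i\Delta)$. On the tail, use
$$\mathbf U_i'=\chi_i\mathbf U_i,\qquad\mathbf G_i'=\mathbf G_i+(\chi_i-1)P\mathbf G_i+\frac{\chi_{i+1}-\chi_i}\gamma\,\mathbf U_{i+1}.$$
These satisfy the state update in (1), start from zero momentum, and agree with the cycle at $i=0$. The increments of $\mathbf G'$ are $O(\Delta)$.

On the tail, take *any* subgradients at the resulting points $\mathbf X_i'$. Define $\mathbf W$ and $F$ backward from vertex $0$ by the integrals of Step 2. For a constant $\Lambda$ independent of this choice, $|D(i,l)|\le\Lambda\operatorname{dist}(i,l)^2$ for all $i,l$ in the tail together with $0$.

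Now let $i$ be on the tail and $l$ on the cycle, at distances $x$ and $y$ from $0$. We have
$$D(i,l)=D(i,0)+D(0,l)+\langle\mathbf G_0-\mathbf G_i',\mathbf W_l-\mathbf W_0\rangle,$$
and a similar identity for $D(l,i)$. After enlarging $\Lambda$, both are at least $cy^2-\Lambda x^2-\Lambda xy$.

To absorb the negative terms, add one more layer, so that $N=N_0+1$. Let $\hat Z=Z/\phi(Z)$, let $\nu$ be a limiting gradient at $\hat Z$, and let $K$ be a large constant. In this layer, set $U_i=0$ throughout and $W_0=0$, and prescribe:

- $G_i=X_i=K|i|\Delta\hat Z$ on the tail, with any subgradients;
- $G_i=X_i=0$ and $\xi_i=(-1)^i\nu$ on the cycle, which is antiperiodic because $M$ is odd.

Since $P\hat Z=0$, these are consistent with (1). The number $\langle\hat Z,W_i\rangle$ equals $|i|\Delta$ on the tail, and $0$ or $-\Delta$ on the cycle. So $G_i$ is the gradient at $W_i$ of the convex function $\frac K2\max(\langle\hat Z,W\rangle,0)^2$. Add the values of this function to $F_i$. This adds at least $\frac K2(x_i-x_l)^2$ to $D(i,l)$, where $x_i$ is the distance from $i$ to the cycle.

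For large $K$, (14) now holds on the whole graph, with a smaller $c$. Positions and gradients are Lipschitz with respect to $\operatorname{dist}$, uniformly in $\gamma$. Thus (13) holds strictly for $i\ne l$, with $c_0$ independent of $\gamma$.

**Step 4: Removing ties.** Fix $\gamma$. In each layer, approximate $X_0,\dots,X_{M-1}$ by points of differentiability of $\phi$ whose gradients tend to $\xi_0,\dots,\xi_{M-1}$. Extend them antiperiodically, and recompute the cycle from (7) and (3).

The tail reaches the perturbed state $U_0$ exactly when
$$\sum_{i=-M}^{-1}\varepsilon(1-\varepsilon)^{-i-1}PX_i=U_0.$$
As $M\ge2$, this affine constraint set projects onto the whole space in each single variable $X_i$. At almost every point of the set, $\phi$ is therefore differentiable at all the $X_i$. Choose such points converging to the unperturbed tail.

Along a subsequence, their gradients converge to subgradients, which we use as the arbitrary choices in Step 3. Keep the values $F_i$ from that step. The perturbed positions and gradients converge to the unperturbed ones, so the finitely many inequalities (13) hold for a sufficiently close approximation. So does (14), with $c$ halved.

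The interpolation theorem now supplies $f\in\mathcal F_{\mu,L}$. Started at the first tail vertex with zero momentum, iteration (1) follows the tail and then the cycle, with unique subgradients.

**Step 5: Size of the gradient.** On the cycle, $\mathbf G_{i+M}=-\mathbf G_i$. By (14),
$$2\langle\mathbf G_i,\mathbf W_i-\mathbf W_{i+M}\rangle=D(i,i+M)+D(i+M,i)\ge2cT^2.$$
The diameter of the cycle is bounded independently of $\gamma$, so $\phi(\mathbf G_i)\ge c'>0$.

For a general step size, replace $f$ by $(\eta/\Delta)^2f(\Delta W/\eta)$. This preserves $\mathcal F_{\mu,L}$ and multiplies positions, gradients and states by $\eta/\Delta$. Since $\Delta/\gamma\to1$, the lemma follows. ∎

### B.3 Proof of Theorem 2

Lemmas 1 and 3 give (a).

For (b), take $\eta=\gamma\to0$. Translate the objectives so that each run starts at the origin with value zero. Their gradients at the origin are bounded, by the construction. By Arzelà–Ascoli, a subsequence converges, locally uniformly together with the gradients, to some $f\in\mathcal F_{\mu,L}$.

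Interpolate the runs linearly with time step $\gamma$. They are uniformly Lipschitz. Along a further subsequence, $W,U,X$ converge locally uniformly and the directions $\xi$ converge weak-$*$. The equations (2) pass to the limit in integral form. So do the conditions $\phi^*(\xi)\le1$ and $\int\langle\xi,X\rangle=\int\phi(X)$ on bounded intervals. Together these force $\xi\in\partial\phi(X)$ almost everywhere.

The limit starts with zero momentum, is $2T$-periodic after time $T$, and retains the lower bound on the gradient. ∎

## C. PROOFS FOR SPECIFIC OPTIMIZERS

### C.1 Proof of Proposition 1

For the $\ell_1$ norm, $\xi\in\partial\phi(X)$ satisfies $X_j\xi_j=|X_j|$ and $|\xi_i|\le1$. Therefore
$$\phi(PX)-\langle\xi,PX\rangle\le\sum_j|X_j|\Big(\sum_i|P_{ij}|-P_{jj}+\sum_{i\ne j}|P_{ij}|\Big).$$
Equality holds at $X=e_j$, with $\xi_j=1$ and $\xi_i=-\operatorname{sign}P_{ij}$ for $i\ne j$. This proves (5). Row means give $\delta=2(n-1)/n$.

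For the Euclidean norm and $\|X\|=1$, the bracket in (4) is $s-s^2$, where $s=\|PX\|$ ranges over $[0,1]$. Hence $\delta=1/4$.

For the nuclear norm, let $A=(X^\top X)^{1/2}$ have trace one, and put $s=\|A^{1/2}\Pi\|_F$. Every subgradient satisfies $\xi^\top X=A$, so $\langle\xi,X\Pi\rangle=s^2$. Moreover,
$$\phi(X\Pi)=\phi(A\Pi)\le\|A^{1/2}\|_F\,\|A^{1/2}\Pi\|_F=s.$$
Thus $\delta\le1/4$. Equality holds for $X=uv^\top$, where $u,v$ are unit vectors and $\|\Pi v\|=1/2$.

Averaging does not increase the $\ell_1$ norm, and the two orthogonal projections do not increase their respective norms. ∎

### C.2 Proof of Corollary 1

For (a), $\beta$ is below both the row and the column threshold. Add the two copies of (6) and repeat the argument of Appendix A.1. The combined direction has dual norm at most $2$, which changes only the constant in (8).

For (b) and (c), embed $\mathbb R^g$ in $\mathbb R^{m\times n}$ by $(\mathcal Cx)_{ij}=x_{(i+j)\bmod g}$, layer by layer. Every row mean and column mean of $\mathcal Cx$ equals the mean of $x$, and $\mathcal C$ commutes with the sign. Given $f\in\mathcal F_{\mu,L}$, define
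$$\tilde f(\mathcal Cx+V)=\frac{mn}gf(x)+\frac\mu2\|V\|^2\qquad(V\perp\operatorname{range}\mathcal C).$$
Since $\|\mathcal Cx\|^2=\frac{mn}g\|x\|^2$, we have $\tilde f\in\mathcal F_{\mu,L}$ and $\nabla\tilde f(\mathcal Cx)=\mathcal C\nabla f(x)$.

On the range of $\mathcal C$, the row and column rules coincide. Their sum is (1) or (2) for the mean projection on $\mathbb R^g$, with $W$ moving at twice the speed. The scaling in Step 5 removes this factor. Theorem 2 then gives (b), and Lemmas 2 and 3 give (c). ∎

### C.3 Proof of Proposition 2

Let $\omega=\max_j\sum_{i\ne j}|P_{ij}|$, so that $2\omega\le\delta$ by (5).

(a) The diagonal entries equal $k/d$, and $1$ is an eigenvalue of $P$. Gershgorin's theorem, applied to the columns, gives $\omega\ge1-k/d$. Hence $\beta_*\le1/(3-2k/d)$. Row means have $k/d=1/n$ and give equality.

(b) Theorem 1 gives $2\omega\le\delta\le(1-\beta)/\beta<1$. From $P^2=P$,
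$$|P_{jj}(1-P_{jj})|=\Big|\sum_{i\ne j}P_{ji}P_{ij}\Big|\le\omega^2.$$
One of $|P_{jj}|$ and $|1-P_{jj}|$ is at least $1/2$, so the other is at most $2\omega^2\le\omega$. Rounding the diagonal gives a diagonal projection $Q$ with $\|P-Q\|_\phi\le2\omega\le(1-\beta)/\beta$.

If $P$ and $Q$ had different ranks, the range of one would contain a nonzero vector in the kernel of the other. This would force $\|P-Q\|_\phi\ge1$. Hence $Q$ has rank $k$. ∎
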